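\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{DEF}{Definition}
\newtheorem{THE}[DEF]{Theorem}
\newtheorem{LEM}[DEF]{Lemma}
\newtheorem{COR}[DEF]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\preds}{\mathcal{Q}}
\newcommand{\can}{\mathcal{C}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\init}{\mathcal{I}}
\newcommand{\var}[1]{\mathtt{#1}}

\begin{document}

\title{Nothing Left to Discover:\\
Deciding Provability by Predicate Abstraction for Multi-Threaded Programs
without Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Inter-thread predicate abstraction, followed by monotone closure, turns a
program with unboundedly many threads into a Boolean model whose safety is
decidable. When the model is unsafe, one would like to know whether
\emph{any} other finite set of predicates would succeed. We show that this
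question is decidable, and Ackermann-complete, for programs over the natural
numbers with comparisons and bitwise operations, but without addition or
shifts. The predicates range over all relations, computable or not, and
safety of these programs is undecidable. More generally, consider a data type
and a predicate language with finitely many quantifier-free formulas in each
number of variables, and programs that may also use timestamps. We prove that
the language is as strong as arbitrary predicates exactly if it satisfies a
Ramsey condition, and that such a language exists exactly if the data type
has finite Ramsey degrees. We also show that the method proves a program that
has no universally quantified invariant and that, contrary to an earlier
claim, the monotone closure can lose a proof in a way that no choice of
predicates repairs.
\end{abstract}

\section{Introduction}

We study programs in which an unknown number of identical threads share
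memory and hold data from infinite domains. Kaiser, Kroening and
Wahl~\cite{KKW14} verify such programs by abstracting them with respect to
\emph{inter-thread predicates}, which relate one thread to all the others.
They compress the abstraction into a finite template and make the template
monotone, so that its safety can be decided for all thread counts at once.
The predicates are an input to this method. How to find them was left open.

Behind the search for predicates lies a question that the search cannot answer
as long as it fails: \emph{is there anything to find?} Call a program
\emph{provable} if some finite set of predicates makes the method succeed. We
place no restriction on the predicates. They may use multiplication, hash
functions, or relations that are not computable. We decide provability for
programs that manipulate
\begin{description}
\item[pointers,] which are copied and tested for equality,
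\item[timestamps,] which are also compared by size, and
\item[words] of unbounded width, which are also combined by bitwise
  operations.
\end{description}
Each thread may hold several such values. The class contains a generalization
of the ticket lock (Figure~\ref{fig:ticket}), and it is Turing-powerful.

It is not enough to try the predicates that the program's own operations can
express. Suppose two threads hold copies of a pair $(x,y)$ of distinct
pointers, and an error occurs if one copy is the reverse of the other. No
equality test inside a single thread tells $(x,y)$ from $(y,x)$. The predicate
$x<y$ does, for any order on addresses, although the program knows of no
order. In this small example an inter-thread equality would help too, but we
shall see programs where it does not. So predicates that are foreign to a
program can be necessary, and we have to bound what they can achieve.

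Ramsey theory gives the exact bound. We show that a predicate language is as
strong as arbitrary predicates if and only if every finite coloring of data
tuples becomes expressible in that language on a suitable copy of any given
finite set (Theorem~\ref{thm:char}). The theorem applies to data types and
languages with finitely many formulas in each number of variables, and to
programs that may use timestamps besides their data. For pointers, a language
has this property exactly if it can define a linear order. For words,
comparisons between bitwise expressions suffice.

The main consequence is that predicate discovery for word programs reduces to
one run of the method, with a \emph{canonical} predicate set that depends only
on the variable declarations and the size of the constants. If this run fails,
every predicate set fails. Provability is therefore decidable, and it is
Ackermann-complete (Theorem~\ref{thm:decide}).

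Two further results locate the class of provable programs. It contains a
program without a universally quantified invariant of any width
(Theorem~\ref{thm:ashcroft}). It misses a program whose template is safe
before it is made monotone (Corollary~\ref{cor:lost}). The latter contradicts
the safety equivalence claimed in~\cite[Theorem~11]{KKW14}, which we do not
use.

Our procedure does not cover arithmetic: with increments, provability is
undecidable. Nor does it search for ghost variables; any that are wanted must
be part of the input. All proofs are in the appendix.

\begin{figure}[t]
\fbox{\begin{minipage}[c]{.5\textwidth}\small
shared $\var{now}:=0$, $\var{next}:=0$\\
local $\var{lo}$, $\var{hi}$\\[1ex]
$\ell_1$: atomically\\
\hspace*{2.5em}$\var{lo}:=\var{next}$\\
\hspace*{2.5em}$\var{hi}:={}$any value above $\var{next}$\\
\hspace*{2.5em}$\var{next}:=\var{hi}$\\
$\ell_2$: wait until $\var{lo}=\var{now}$\\
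$\ell_3$: $\var{now}:=\var{hi}$; goto $\ell_1$
\end{minipage}}\hfill
\begin{minipage}[c]{.42\textwidth}\small
A thread draws an interval of tickets and waits until the start of its
interval is served. Location $\ell_3$ is the critical section. The executions
that always choose $\var{hi}=\var{next}+1$ are those of the usual ticket lock.
\end{minipage}
\caption{The ticket lock, written with timestamps only.}
\label{fig:ticket}
\end{figure}

\section{Inter-Thread Predicate Abstraction over a Data Type}

This section recalls the method of~\cite{KKW14}. We make the data type
explicit and admit arbitrary relations as predicates.

\subsection{Data Types, Programs and Predicates}

\begin{DEF}
A relational structure with a constant $0$ is \textbf{finitary} if, for each
$d$, it has finitely many inequivalent quantifier-free formulas in $d$
variables. A \textbf{data type} is a countable finitary structure $D$. A
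\textbf{predicate language} for $D$ is a finitary structure $E$ obtained from
$D$ by adding relations (possibly none).
\end{DEF}

Equality is always available. Two tuples have the same \emph{type} in a
structure if they satisfy the same quantifier-free formulas. In a finitary
structure there are finitely many types of each length, and each is defined by
one formula.

Any finite set of operations on a countable domain gives a data type, with the
graphs of the operations as relations. The \emph{pointer} type is $(\N,0)$
with equality only. The \emph{word} type $W_c$ has domain $\N$ and all
relations $\tau_1<\tau_2$, where the terms $\tau_i$ are built from variables
and constants below $2^c$ by bitwise and, or, and exclusive or. It is finitary
because there are finitely many inequivalent terms in $d$ variables.

\subsubsection{Programs}
A program $\prog$ over $D$ has a tuple $s$ of shared variables and a tuple $l$
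of local variables. A variable is a \emph{control} variable of finite range, a
\emph{timestamp} ranging over $(\N,<,0)$, or a \emph{data} variable ranging
over $D$. One local control variable holds the thread's location, and one
location is the error location. The program is given by quantifier-free
formulas $\init(s,l)$ and $\rel(s,l,s',l')$, in which each atom concerns
variables of one kind. A \emph{word program} is a program over some $W_c$. A
\emph{timestamp program} has no data variables.

A state with $n\ge2$ threads is a valuation $v=(s,l_1,\dots,l_n)$. It is
initial if $\init(s,l_a)$ holds for all $a$. A pair $(v,v')$ is a transition
with \emph{active} thread $a$ if $\rel(s,l_a,s',l_a')$ holds and $l_p'=l_p$
for each \emph{passive} thread $p\ne a$. An \emph{error path} leads from an
initial state to a state with a thread at the error location. The program is
\emph{safe} if it has no error path, for any $n$.

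\subsubsection{Predicates}
A \emph{predicate} is an arbitrary set $Q$ of valuations of $(s,l,l_P)$, where
$l_P$ is a second copy of the local variables. It is \emph{single-thread} if
it does not depend on $l_P$. It is \emph{from $E$} if it is defined by a
formula of the kind allowed in programs, with the relations of $E$ in place of
those of $D$.

Let $\preds$ be a finite set of predicates. The \emph{abstract local state}
$\alpha_\preds(v,a)$ consists of the location of thread $a$ and, for each
$Q\in\preds$, the truth value of
\begin{equation}\label{eq:bit}
  \forall p\ne a:\ Q(s,l_a,l_p).
\end{equation}

\subsection{Abstract Models and Provability}

The set $\preds$ gives rise to three models. In each of them, a state assigns
an abstract local state to each of $n$ threads.
\begin{description}
\item[Existential abstraction.] Its initial states and transitions are the
  images under $\alpha_\preds$ of the concrete ones with $n$ threads.
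\item[Template.] Let $\tilde\rel$ contain
  \[
  \bigl(\alpha_\preds(v,a),\ \alpha_\preds(v,p),\
        \alpha_\preds(v',a),\ \alpha_\preds(v',p)\bigr)
  \]
  for every transition $(v,v')$, with any number of threads, in which $a$ is
  active and $p$ is passive. Let $\tilde\init$ contain
  $(\alpha_\preds(v,a),\alpha_\preds(v,p))$ for every initial $v$ and
  $a\ne p$. We call $(v,v')$ and $v$ \emph{witnesses} of these tuples. A state
  $(b_1,\dots,b_n)$ is initial if some $a$ has $(b_a,b_p)\in\tilde\init$ for
  all $p\ne a$. A step of thread $a$ requires
  $(b_a,b_p,b_a',b_p')\in\tilde\rel$ for all $p\ne a$.
\item[Monotone closure.] The initial states are those of the template. A
  thread may move from $b$ to $b'$ whenever $(b,c,b',c')\in\tilde\rel$ for
  some $c,c'$. Each passive thread either moves as in the template or is
  \emph{dropped}: it enters a sink, stays there, and is never active again.
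\end{description}
In~\cite{KKW14} a passive thread is dropped only if it has no move. Both
versions have error paths of the same lengths and thread counts. Indeed, a
thread that is dropped without need is never active afterwards, so it may
instead make arbitrary passive moves until it has none.

Every concrete path maps to a path of the existential abstraction, and every
path of one model is a path of the next.

\begin{DEF}
A finite set $\preds$ \textbf{proves} $\prog$ in one of the three models if
that model has no error path, for any $n$. The program is \textbf{provable} in
the model if some finite $\preds$ proves it. When no model is named, we mean
the monotone closure.
\end{DEF}

We establish provability with the following rule. An \emph{assertion} $A(v,a)$
is a Boolean combination of conditions on the location of thread $a$ and
conditions of the form~(\ref{eq:bit}). Since $n\ge2$, these include all
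conditions on $(s,l_a)$.

\begin{LEM}\label{lem:rule}
A program is provable if it has an assertion $A$ such that
\begin{enumerate}
\item[(i)] $A(v,a)$ holds for every initial state $v$ and thread $a$;
\item[(ii)] for every transition $(v,v')$ with active thread $a$ and every
  thread $t$, including $t=a$, the conjunction $A(v,a)\wedge A(v,t)$ implies
  $A(v',t)$;
\item[(iii)] $A(v,a)$ implies that $a$ is not at the error location.
\end{enumerate}
\end{LEM}

\paragraph{The ticket lock}
For Figure~\ref{fig:ticket}, let $A(v,a)$ say the following. We have
$\var{now}\le\var{next}$. Every thread at $\ell_2$ or $\ell_3$ has
$\var{now}\le\var{lo}<\var{hi}\le\var{next}$, with $\var{lo}=\var{now}$ at
$\ell_3$. If $a$ is such a thread, its interval $[\var{lo},\var{hi})$ is
disjoint from those of the other such threads. This assertion satisfies (i)
and~(ii), and it excludes two threads at~$\ell_3$.

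\section{From Arbitrary to Canonical Predicates}

Fix a predicate language $E$. The \emph{type} of a valuation of $(s,l,l_P)$
consists of its control values, the type of its timestamps in $(\N,<,0)$, and
the type of its data in $E$. The \emph{canonical set} $\can$ has one predicate
for each type $\tau$, which says that $(s,l,l_P)$ does not have type $\tau$.
Thus $\alpha_\can(v,a)$ records exactly which types thread $a$ \emph{sees},
that is, the set of types of the triples $(s,l_a,l_p)$ with $p\ne a$. The
\emph{canonical single-thread set} is defined in the same way from the types
of $(s,l)$.

\subsection{When the Canonical Predicates Suffice}

A \emph{copy} of a finite set $F\subseteq D$ is a map $g:F\to D$ that
preserves the $D$-types of all tuples. A program cannot tell values from their
copies. Arbitrary predicates can, and we want a copy on which they distinguish
no more than $E$ does on the original.

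\begin{DEF}
The language $E$ \textbf{canonizes} $D$ if for every $d$, every coloring
$\chi$ of $D^d$ with finitely many colors and every finite $F\subseteq D$
there is a copy $g$ of $F$ such that
\[
  \chi(gu)=\chi(gu')\quad\text{for all $u,u'\in F^d$ of the same $E$-type.}
\]
\end{DEF}

\begin{THE}\label{thm:transfer}
Let $E$ canonize $D$, let $\prog$ be a program over $D$, and fix one of the
three models. If the model for $\can$ has an error path, then the model for
every finite predicate set has one with the same length and thread count. The
same holds for the canonical single-thread set and sets of single-thread
predicates.
\end{THE}

In particular, if each thread count and path length can be handled by
predicates of its own, then $\can$ handles all of them together.

\begin{LEM}\label{lem:words}
For every $c$, the word type $W_c$ canonizes itself.
\end{LEM}

This is a form of the Graham--Rothschild theorem~\cite{GR71}. The order that
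turns finite Boolean algebras into a Ramsey class~\cite{KPT05} is the usual
comparison of binary numbers.

\subsection{Characterizing the Complete Predicate Languages}

Canonization is also necessary. It is thus the exact condition under which a
predicate language leaves nothing to be discovered.

\begin{THE}\label{thm:char}
Let $E$ be a predicate language for the data type $D$, and fix one of the
three models. The following are equivalent, where programs over $D$ may use
timestamps.
\begin{enumerate}
\item[(a)] $E$ is \textbf{complete}: every provable program over $D$ is proved
  by predicates from~$E$.
\item[(b)] Every provable program over $D$ is proved by its canonical set.
\item[(c)] $E$ canonizes $D$.
\end{enumerate}
\end{THE}

To derive (c) from (a), we turn a coloring that cannot be canonized into a
program. One thread deposits tuples with other threads and later retrieves
them. An inter-thread predicate could simply compare the deposit with the
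original, and the construction has to prevent this. It hides the deposit among
decoys and reaches it through two levels of indirection. A thread in the middle
of this chain can still compare \emph{colors} at its two ends, since there are
finitely many. No thread can tell whether the values at the ends are equal.

A data type has \emph{finite Ramsey degrees} if for every $d$ there is a
number $t_d$ such that, for every finite coloring of $D^d$ and every finite
$F$, some copy $g$ of $F$ has at most $t_d$ colors on $g(F)^d$.

\begin{COR}\label{cor:degrees}
A data type has a complete predicate language exactly if it has finite Ramsey
degrees. A predicate language for pointers is complete exactly if one of its
quantifier-free formulas defines a linear order.
\end{COR}

The successor type $(\N,0,y=x+1)$ is on the negative side. The only copy of
$\{0,\dots,r-1\}$ is the identity, and residues modulo $r$ give it $r$ colors.

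\section{Deciding Provability for Unbounded Threads}

\subsection{The Decision Procedure}

Call $E$ \emph{effective} if formulas for its types of length $d$ can be
computed from $d$, and satisfiability of its quantifier-free formulas is
decidable.

\begin{THE}\label{thm:decide}
If an effective predicate language canonizes $D$, then provability of programs
over $D$ is decidable. For word programs it is Ackermann-complete, and the
lower bound holds for timestamp programs. The same statements hold for
provability by single-thread predicates.
\end{THE}

The procedure builds the monotone closure for the canonical set and runs
backward reachability. Running it for both canonical sets decides whether
inter-thread predicates are essential for a program. In~\cite{KKW14} this
question is treated by a manual argument for the ticket lock.

The restriction on the data type matters. Over the successor type, a
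two-counter machine can be kept in shared variables, with halting as the
error. If the machine does not halt, Lemma~\ref{lem:rule} applies with the
predicate ``$s$ is a reachable configuration''. So provability is undecidable
there.

Real machines have words of a fixed width. The \emph{$w$-bit version} of a
program over $W_c$, for $w\ge c$, restricts all timestamps and data to values
below $2^w$. Theorem~\ref{thm:decide} tells us whether the number of
predicates has to grow with the width.

\begin{COR}\label{cor:width}
A word program is provable exactly if there is an $m$ such that each of its
$w$-bit versions is proved by at most $m$ predicates, which may depend on~$w$.
\end{COR}

\subsection{The Reach and the Limits of the Monotone Closure}

A \emph{universal invariant of width $k$} is an arbitrary relation
$\varphi(s,l_1,\dots,l_k)$ with the following property. For each
$n\ge\max(k,2)$, the set of $n$-thread states in which all $k$-tuples of
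distinct threads satisfy $\varphi$ contains the initial states, is closed
under transitions, and has no thread at the error location. Thread-modular
proofs at level $k$ yield such invariants~\cite{HMP17}.

\begin{THE}\label{thm:ashcroft}
Every program with a universal invariant of width $2$ is provable. There is a
provable timestamp program that has no universal invariant of any width.
\end{THE}

The extra power comes from the negation of~(\ref{eq:bit}), which asserts that a
certain thread exists. The closure retains this information even after that
thread has been dropped.

Theorem~\ref{thm:transfer} holds in all three models. Decidability, in
contrast, depends on the closure.

\begin{THE}\label{thm:undec}
From a two-counter machine one can compute a timestamp program $\prog$ and a
finite set $\preds$ of quantifier-free predicates such that $\prog$ is unsafe
if the machine halts, and $\preds$ proves $\prog$ in the template otherwise.
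Hence safety, provability in the existential abstraction, and provability in
the template are undecidable for timestamp programs.
\end{THE}

\begin{COR}\label{cor:lost}
Some timestamp program is provable in the template, while its monotone closure
has an error path for every finite set of predicates.
\end{COR}

Theorem~11 of~\cite{KKW14} asserts that a template and its closure are safe
together. Its proof infers the safety of an abstract state from that of the
concrete states it represents, but soundness gives only the opposite
implication. The soundness of the method is not affected.

\section{Comparison with Related Work}

Inter-thread predicates, the template with its bound on the size of witnesses,
and the monotone closure are due to Kaiser, Kroening and Wahl~\cite{KKW14}.
They build on abstraction with single-thread predicates~\cite{DKKTW12} and on
monotonic abstraction~\cite{BH05,ADR08}. Predicates for concurrent and
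parameterized systems are usually found by refinement~\cite{LB04,GPR11}. Jhala
and McMillan~\cite{JM06} make refinement complete relative to a predicate
language: a proof is found if the language contains one. Such a search need
not stop otherwise, and it says nothing about other languages.

Padon et al.~\cite{PISKS16} ask whether an invariant exists in a given logical
language, and obtain decidability for universal invariants from well
quasi-orders. Karbyshev et al.~\cite{KBIRS17} can certify that no universal
invariant exists, by a procedure that may diverge. Proof spaces~\cite{FKP15}
and thread-modular proofs at many levels~\cite{HMP17} are also closely tied to
universal invariants. By Theorem~\ref{thm:ashcroft}, the absence of such an
invariant does not settle our question. Safety itself is decidable for nets
whose tokens carry one ordered datum~\cite{LNORW08}. Our threads may carry
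several, and two suffice for Theorem~\ref{thm:undec}.

A single refinement step resembles a separability problem. Separability of
semilinear sets by monadic formulas is coNP-complete~\cite{CKZ24}, while
separability of automatic relations by recognizable ones is
undecidable~\cite{BFM27}. The relations of $W_c$ are automatic. For this
subclass, we decide the existence of predicates for whole programs, with loops
and unboundedly many threads.

Replacing arbitrary relations by order through Ramsey's theorem is an old idea.
It is used for data structures~\cite{Yao81}, distributed
algorithms~\cite{NS95} and database queries~\cite{BDLW98}. Closest to
Theorem~\ref{thm:transfer} are the canonical functions of Bodirsky, Pinsker and
Tsankov~\cite{BPT13} and the treatment of infinite constraint problems by Klin
et al.~\cite{KKOT15}. Our proof of that theorem applies their idea to the
witnesses of an abstract path. The link between finite Ramsey degrees and
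Ramsey expansions is known from~\cite{KPT05,Zuc16}; we include a short proof of
the version that we need. What is new here is that completeness of a predicate
language is \emph{equivalent} to canonization, and that provability can be
decided.

\section{Concluding Remarks}

For unbounded-thread programs over pointers, timestamps and words, the choice
of inter-thread predicates has a final answer. One computable set proves
everything that any set proves, and the monotone closure lets us decide whether
it does. Among finitary data types, a complete predicate language exists
precisely when the Ramsey degrees are finite.

The canonical set is large, and we do not propose to build it in full. It
serves as a finite search space for refinement, outside of which nothing can be
gained. It remains open which restricted uses of arithmetic keep provability
decidable when no finitary language is complete.

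\clearpage
\appendix
\section*{Supplemental Material}

\section{Proof of Lemma~\ref{lem:rule}}

Let $\preds$ be the set of predicates in $A$. The truth of $A(v,a)$ depends
only on $\alpha_\preds(v,a)$, so $A$ is a property of abstract local states. We
show that along any path of the closure it holds for all threads that have not
been dropped. By (i) it holds initially. In a step, the move of the active
thread has a witness, to which (ii) applies with $t=a$. The move of each
passive thread that is not dropped also has a witness, to which (ii) applies
with $t$ the passive thread. By (iii), no thread reaches the error
location.\qed

\section{Proof of Theorem~\ref{thm:transfer}}

Take an error path of the model for $\can$, and fix concrete witnesses for it.
In the existential abstraction these are an initial state and one transition
per step. In the other models we take one witness for each tuple of
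$\tilde\init$ or $\tilde\rel$ that the path uses. Let $V$ be the finite set of
states in these witnesses, and $F$ the set of data values in $V$. Let $\preds$
be any finite set of predicates.

\paragraph{Choosing a copy}
Write a valuation of $(s,l,l_P)$ as $(c,z,u)$, with control values $c$,
timestamps $z$ and data $u\in D^d$. Let $\gamma(c,z,u)$ be the set of
predicates in $\preds$ that it satisfies. Enumerate $D^d$ as $u_1,u_2,\dots$ By
Ramsey's theorem there are infinite sets $H_1\supseteq H_2\supseteq\cdots$ of
positive integers such that, for $z$ with entries in $H_i\cup\{0\}$, the value
$\gamma(c,z,u_i)$ depends only on $c$ and the type of $z$. Let $\chi(u_i)$ be
this function of $c$ and the type of $z$. Then $\chi$ is a finite coloring of
$D^d$.

Let $g$ be a copy of $F$ that canonization provides for $\chi$. Choose $i$ so
that $g(F)^d\subseteq\{u_1,\dots,u_i\}$. Extend $g$ to the timestamps in $V$ by
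fixing $0$ and mapping the others increasingly into $H_i$. Let $g$ fix control
values. For valuations $y,y'$ of $(s,l,l_P)$ made of values from $V$, we obtain
\begin{equation}\label{eq:canon}
  \text{$y$ and $y'$ have the same type}
  \quad\Longrightarrow\quad \gamma(gy)=\gamma(gy').
\end{equation}

\paragraph{Moving the path}
Let $v,w\in V$ and $\alpha_\can(v,a)=\alpha_\can(w,t)$. Then thread $a$ sees
the same types in $v$ as thread $t$ does in $w$. By~(\ref{eq:canon}), they see
the same values of $\gamma$ in $gv$ and $gw$, so
$\alpha_\preds(gv,a)=\alpha_\preds(gw,t)$. Hence
\[
  \theta:\ \alpha_\can(v,a)\ \mapsto\ \alpha_\preds(gv,a)\qquad(v\in V)
\]
is a well-defined map, and it preserves locations. Let it fix the sink.

The formulas $\init$ and $\rel$ are quantifier-free, and $g$ preserves the
truth values of their atoms. So $g$ takes the chosen initial states and
transitions to initial states and transitions. These are witnesses for the
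image of the path under $\theta$, which is therefore an error path of the model
for $\preds$.

For single-thread predicates, use valuations of $(s,l)$ throughout.\qed

\section{Proof of Lemma~\ref{lem:words}}

A \emph{$k$-family} is a set of $k$ pairwise disjoint, nonempty, finite sets.
We use the following case of the Graham--Rothschild theorem~\cite{GR71}.
\begin{quote}
For all $k\le m$ and $r$ there is an $N$ such that, for every $r$-coloring of
the $k$-families of subsets of an $N$-element set, there is an $m$-family for
which all $k$-families of unions of its members have the same color.
\end{quote}
This is the dual Ramsey theorem for partitions into $k+1$ blocks, after adding
one point whose block is discarded. Unions of unions are unions, so repeated
application gives the conclusion for finitely many $k$ simultaneously.

Identify a number with the set of positions of its 1-bits, and call the
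positions $c,c+1,\dots$ \emph{high}. Let $\chi$ color $\N^d$, and choose
$m\ge2^d$ with $F\subseteq[0,2^{c+m})$. An $m$-family $X_1,\dots,X_m$ of sets
of high positions, listed by increasing maximum, defines a map $g$ on
$[0,2^{c+m})$. It keeps the low positions and replaces position $c+i-1$ by
$X_i$. This map fixes the constants and commutes with the bitwise operations.
It also preserves order, because $x<y$ holds exactly if the highest position in
which $x$ and $y$ differ belongs to $y$. So $g$ is a copy. It remains to choose
the $X_i$.

For $u\in\N^d$ and nonempty $S\subseteq\{1,\dots,d\}$, consider the set of high
positions that belong to $u_j$ exactly for $j\in S$. Call the nonempty sets of
this form the \emph{regions} of $u$, and list them by increasing maximum. Each
of these sets is the value of a bitwise term, since
$x\setminus y=x\oplus(x\cap y)$. Hence the type of $u$ determines the number
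$k<2^d$ of regions, the index set $S$ of each region in the list, and the low
bits of all entries. Thus $u$ is determined by its type and its family of
regions. Conversely, a type with $k$ regions and a $k$-family of sets of high
positions determine a tuple in this way.

Color each such $k$-family by the vector of the $\chi$-values of these tuples,
with one entry for each type with $k$ regions. Choose $X_1,\dots,X_m$ by the
theorem above, for all $1\le k<2^d$. If $u,u'\in F^d$ have the same type, then
so do $gu$ and $gu'$, and their regions are unions of the $X_i$. Therefore
$\chi(gu)=\chi(gu')$. For $k=0$ this holds because $u=u'$.\qed

\section{Proof of Theorem~\ref{thm:char}}

Theorem~\ref{thm:transfer} shows that (c) implies (b), and (b) implies (a)
because the canonical predicates are from $E$. Suppose that (c) fails. We build
a program that is provable in the closure, but that predicates from $E$ do not
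prove even in the existential abstraction. This refutes (a) in all three
models.

Let $\chi$ be a coloring of $D^d$ and $F$ a finite set for which no suitable
copy exists. List $F$ as a tuple $f=(f_1,\dots,f_N)$, and let $\Phi$ define its
$D$-type. For a $d$-tuple $I$ of indices, let $f[I]$ be the corresponding tuple
of entries. Let $(I_j,J_j)$, $1\le j\le k$, be all pairs for which $f[I_j]$ and
$f[J_j]$ have the same $E$-type. The solutions of $\Phi$ are the images of $f$
under copies, so
\begin{equation}\label{eq:bad}
  \text{no $x$ satisfies }\ \Phi(x)\wedge
  \bigwedge_{j=1}^{k}\chi(x[I_j])=\chi(x[J_j]).
\end{equation}

\paragraph{The program}
The shared variables are a phase in $\{0,1,2,3\}$, an $N$-tuple $\var X$ of
data, timestamps $\var A_0,\var A_1,\var B_1,\dots,\var B_6$, and a mailbox.
The mailbox has timestamps $\var A,\var B$, a control variable
$\var K\in\{0,\dots,k\}$ and a $d$-tuple $\var U$ of data. The local variables
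are timestamps $\var a,\var b$ and data tuples $\var x,\var u$. Initially
$\Phi(\var X)$ holds, $\var A_0\ne\var A_1$, the $\var B_i$ are pairwise
distinct, all threads are idle, and all other variables are $0$.

In phase $0$ an idle thread may choose $i\in\{1,\dots,6\}$ and
$j\in\{1,\dots,k\}$ and take one of the following roles.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\emph{owner} at stage $1$ & $\var x:=\var X$\\
\emph{root} & $\var a:=\var A_1$\\
\emph{link} & $\var a:=\var A_{i\bmod 2}$, \ $\var b:=\var B_i$\\
\emph{$j$-holder} & $\var b:=\var B_i$, \
  $\var u:=\var X[I_j]$ for odd $i$, \ $\var u:=\var X[J_j]$ for even $i$
\end{tabular}
\end{center}
Its location records the role, including a holder's $j$ and an owner's stage,
but not $i$. An idle thread may also move the program from phase $0$ to phase
$1$, setting all other shared variables to $0$. The remaining steps are these.
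\begin{itemize}
\item In phase $1$, a root sets $\var A:=\var a$ and starts phase $2$.
\item In phase $2$, a link with $\var a=\var A$ sets $\var B:=\var b$ and
  starts phase $3$.
\item In phase $3$, a $j$-holder with $\var b=\var B$ sets
  $(\var K,\var U):=(j,\var u)$.
\item In phase $3$, an owner at stage $j$ that finds $\var K=j$ and
  $\var U=\var x[J_j]$ goes to stage $j+1$. Stage $k+1$ is the error location.
\end{itemize}

\paragraph{The program is provable}
Call a timestamp $z$ \emph{good} in a state if
$\chi(\var u_h)=\chi(\var x_o[I_j])$ for all $j$, all $j$-holders $h$ with
$\var b_h=z$, and all owners $o$. Let $A(v,t)$ be the conjunction of the
following.
\begin{enumerate}
\item In phase $0$, the shared variables satisfy the initial condition. Every
  thread has the initial local state, or one that results from it by taking a
  role.
\item If $t$ is a link and some root has the same $\var a$ as $t$, then
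  $\var b_t$ is good.
\item In phase $2$, some root has $\var a=\var A$. In phase $3$, $\var B$ is
  good. If $\var K=j\ne0$, then $\chi(\var U)=\chi(\var x_o[I_j])$ for all
  owners $o$.
\item If $t$ is an owner at stage $j$, then $\Phi(\var x_t)$ holds and
  $\chi(\var x_t[I_e])=\chi(\var x_t[J_e])$ for all $e<j$.
\end{enumerate}
This is an assertion. Indeed, $z$ fails to be good exactly if, for some $j$ and
some colors $c\ne c'$, there is a $j$-holder with $\var b=z$ and
$\chi(\var u)=c$, and there is an owner with $\chi(\var x[I_j])=c'$. This is a
finite Boolean combination of statements with one thread quantifier each.

We check Lemma~\ref{lem:rule}. In phase $0$, clause 1 holds initially, is
preserved when a role is taken, and implies clauses 3 and 4 for every thread.
It also implies clause 2. A link that shares $\var a$ with a root has chosen an
odd $i$, and the holders that share its $\var b$ have chosen the same $i$.

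From the step that ends phase $0$ onwards, roles and local data no longer
change. So clause 2 is preserved, and so is the set of good timestamps. Clause
3 does not depend on $t$, and follows from the assertion of the active thread.
A root establishes its first part. For a link, the first part and clause 2 give
the second part. For a holder, the second part gives the third. When an owner
advances, the third part gives clause 4. Finally, clause 4 and~(\ref{eq:bad})
exclude stage $k+1$.

\paragraph{Predicates from $E$ do not prove it}
Start with $\var X=f$, $\var A_i=a_i$ and $\var B_i=b_i$, where
$0<a_0<a_1<b_1<\dots<b_6$. Create one owner, one root, a link $L_i$ for each
$i$, and a $j$-holder for each $i$ and $j$. Let one further thread end
phase~$0$. Call the resulting state $v$. Obtain $w$ from $v$ by exchanging the
$\var b$-values of $L_3$ and $L_4$. The links then carry these
$\var a$-values:
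\[
\begin{array}{c|cccccc}
\var b\ &\ b_1\ &\ b_2\ &\ b_3\ &\ b_4\ &\ b_5\ &\ b_6\\ \hline
v\ & a_1&a_0&a_1&a_0&a_1&a_0\\
w\ & a_1&a_0&a_0&a_1&a_1&a_0
\end{array}
\]
We claim that every thread sees the same types in $v$ and $w$. All shared data
and timestamps are $0$, and only pairs that involve a link can be affected.
\begin{itemize}
\item The owner, the root and the idle thread hold none of the $b_i$. The type
  of a pair formed by one of them and a link, in either order, does not depend
  on which $b_i$ the link holds.
\item A holder holds neither $a_0$ nor $a_1$. The type that it sees in a link
  depends only on that link's $\var b$, and the set of these values is
  unchanged.
\item The type that a link sees in another link depends on the other's $\var a$
  and on the order of their $\var b$-values. For $L_1,L_2,L_5,L_6$, the
  exchanged links stay on the same side. In both states, $L_3$ and $L_4$ see
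  both $\var a$-values on both sides.
\item The type that a link sees in a $j$-holder depends only on the comparison
  of their $\var b$-values. This is because $f[I_j]$ and $f[J_j]$ have the same
  $E$-type and all other data in the triple are $0$. In both states, $L_3$ and
  $L_4$ see $j$-holders with smaller, equal and larger $\var b$.
\end{itemize}
This proves the claim. So $v$ and $w$ have the same abstraction under any
finite set of predicates from $E$.

State $v$ is reachable. From $w$, the root writes $a_1$, link $L_3$ writes
$b_4$, and the holders with $\var b=b_4$ deliver $f[J_1],\dots,f[J_k]$ in turn.
The owner accepts each of them and reaches the error location. The images of
these two paths join to an error path of the existential abstraction.\qed

\section{Proof of Corollary~\ref{cor:degrees}}

By Theorem~\ref{thm:char} we may replace ``complete'' by ``canonizing''.

\paragraph{Ramsey degrees}
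If $E$ canonizes $D$, take for $t_d$ the number of $E$-types of length $d$.
Conversely, let the numbers $t_d$ be given.

For all $e$, $r$ and finite $F$ there is a finite $F'$ such that every
$r$-coloring of $(F')^e$ has at most $t_e$ colors on the $e$-tuples of some
copy of $F$ inside $F'$. Otherwise K\"onig's lemma would yield a coloring of
$D^e$ without such a copy. Apply this for $e=1,\dots,d$ in turn, each time to
the set obtained before, and compose the copies. It follows that, for finite
colorings $\chi_e$ of $D^e$ ($e\le d$) and finite $F$, a single copy $g$ has at
most $t_e$ colors of $\chi_e$ on $g(F)^e$ for every $e\le d$.

Consider the compact space of all sequences $\kappa$ of maps
$\kappa_e:D^e\to\{1,\dots,t_e\}$, $e\ge1$. Given $\chi_1,\dots,\chi_d$ and $F$,
take the set of those $\kappa$ for which some copy $g$ of $F$ satisfies
\[
  \kappa_e(u)=\kappa_e(u')\ \Longrightarrow\ \chi_e(gu)=\chi_e(gu')
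  \qquad(e\le d,\ u,u'\in F^e).
\]
This set is nonempty by the previous paragraph. It is closed, since membership
depends on finitely many values of $\kappa$. The intersection of two such sets
contains a third, obtained from the products of the colorings and the union of
the sets $F$. So one $\kappa$ lies in all of them.

Let $E$ add to $D$, for all $e$ and $i\le t_e$, the relation ``the entries of
$u$ are distinct and $\kappa_e(u)=i$''. An atom in $d$ variables and the
constant $0$ can satisfy such a relation only if $e\le d+1$, so $E$ is
finitary. Given a coloring $\chi$ of $D^d$, let $\chi_e(u)$ list the
$\chi$-values of all $d$-tuples $u[I]$. Two $d$-tuples of the same $E$-type
have the same pattern of equalities, and their tuples of distinct entries agree
under $\kappa$. So the copy provided for $\chi_1,\dots,\chi_d$ and $F$ shows
that $E$ canonizes $D$.

\paragraph{Pointers}
Suppose $E$ defines a linear order $\prec$. Given $\chi$, Ramsey's theorem
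yields an infinite set $H$ of positive integers such that, on tuples over
$H\cup\{0\}$, the color depends only on the type in $(\N,<,0)$. Let $g$ fix $0$
and map $(F\setminus\{0\},\prec)$ increasingly into $(H,<)$. This is a copy of
$F$ with the required property.

Conversely, let $E$ canonize the pointer type, and color $(x,y)$ by the truth
value of $x<y$. For every finite $F$ we obtain a union of $E$-types that
linearly orders $F$. There are finitely many such unions, so one of them orders
$\{0,\dots,r\}$ for infinitely many $r$. It orders all of $\N$.\qed

\section{Proofs of Theorem~\ref{thm:decide} and Corollary~\ref{cor:width}}

\paragraph{Upper bound}
By Theorem~\ref{thm:transfer}, it suffices to check the closure for the
canonical set, or for the canonical single-thread set. Let this set have $m$
predicates. As in~\cite[Theorem~3]{KKW14}, witnesses need at most $4m+2$
threads: keep the two threads in question and, for each false bit of their four
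abstract local states, one thread that falsifies it. So $\tilde\init$ and
$\tilde\rel$ can be computed by finitely many quantifier-free satisfiability
tests. For words this takes elementary time. Every $W_c$-type of length $d$ is
realized by numbers with $c+2^d$ bits, by shrinking each region to one
position.

We now use backward reachability~\cite{ACJT96}. Let $K$ be the set of abstract
local states. If we forget thread numbers and dropped threads, a state of the
closure is a multiset over $K$. Let $U_i$ contain the multisets from which an
error is reachable in at most $i$ steps. This set is upward closed, because
additional threads can be dropped. Its minimal elements have at most $i+1$
threads, because only the active threads and one thread that ends at the error
location are needed. They can thus be computed by exhaustive search.

Once two consecutive sets $U_i$ are equal, the sequence is constant. Until
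then, choose a minimal element $x_i$ of $U_i$ outside $U_{i-1}$. Then $x_i$ has
size at most $i+1$, and there are no $i<j$ with $x_i\le x_j$. Such a sequence
is finite by Dickson's lemma, and its length is bounded by an Ackermannian
function of $|K|$~\cite{FFSS11}. Let $U_L$ be the final set. An initial state
in $U_L$ can be cut down to one with at most $L+3$ threads. Keep a minimal
element of $U_L$, the thread $a$ from the definition of initial states, and one
more thread if needed to have two. So a finite test decides safety. For word
programs $|K|$ is elementary in the input, and the problem lies in the class
\textsc{Ackermann} of~\cite{Sch16}.

\paragraph{Lower bound}
Consider counter machines with increments, decrements that block at zero, and
resets. It is Ackermann-hard to decide whether a control state $q_f$ is
reachable from the initial control state with all counters
zero~\cite{Sch10,Sch16}. We may assume that at most one instruction leads from
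any control state to any other, and none to the same state.

The program keeps the control state in a shared variable $\var q$. It has a
shared timestamp $\var e_i$ for each counter and a local timestamp $\var x$.
All timestamps start at $0$, and all threads start idle. An instruction tests
and updates $\var q$ and acts as follows.
\begin{itemize}
\item Increment $i$: an idle thread sets $\var x:=\var e_i$ and moves to
  location $i$.
\item Decrement $i$: a thread at location $i$ with $\var x=\var e_i$
  terminates.
\item Reset $i$: an idle thread raises $\var e_i$ to any larger value.
\end{itemize}
An idle thread may enter the error location if $\var q=q_f$. Call a thread at
location $i$ \emph{live} if $\var x=\var e_i$. With enough threads, the program
can follow any run of the machine, the counters being the numbers of live
threads. So if $q_f$ is reachable, the program is unsafe and not provable.

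For the converse, take the single-thread predicates $\var q=q$,
$\var x=\var e_i$ and $\var x<\var e_i$, for all $q$ and $i$. Along a path of
the closure, all remaining threads agree on $\var q$. The move of the active
thread determines the instruction, so all witnesses of a step use the same one.
Since $\var e_i$ never decreases, each thread at location $i$ has one of the
bits $\var x=\var e_i$ and $\var x<\var e_i$, and the second bit is never lost.
Hence no passive thread becomes live, and a reset of $i$ leaves no live thread
at location $i$. An increment adds at most one live thread, and a decrement
consumes one. By induction, the machine can execute the same instructions, with
counters at least as large as the numbers of live threads. So if $q_f$ is
unreachable, these predicates prove the program. The class \textsc{Ackermann}
is closed under complement, which gives both lower bounds.\qed

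\paragraph{Corollary~\ref{cor:width}}
Predicates that prove a program prove its $w$-bit versions, since these have
fewer witnesses. Conversely, take $m$ predicates for each $w$, repeating some
if necessary, and extend them arbitrarily to all valuations. There are
countably many valuations, so along some subsequence of widths the predicates
converge pointwise. An error path for the limit predicates would have finitely
many witnesses. For a large $w$ in the subsequence, these witnesses fit into
$w$ bits and the predicates for $w$ agree with the limit on them. The path
would be an error path for the $w$-bit version. So the limit predicates prove
the program.\qed

\section{Proof of Theorem~\ref{thm:ashcroft}}

Let $\varphi$ be a universal invariant of width $2$, and let $A(v,a)$ be
\[
  \forall p\ne a:\ \varphi(s,l_a,l_p)\wedge\varphi(s,l_p,l_a).
\]
If $A(v,a)$ holds, then every two-thread substate that contains $a$ satisfies
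the invariant. If $A(v,t)$ holds too, for some $t\ne a$, then so does every
three-thread substate that contains $a$ and $t$. A step of $a$ restricts to
these substates and preserves the invariant there. The conditions of
Lemma~\ref{lem:rule} follow.

\paragraph{The program}
For the second claim, threads build a bipartite graph and then look for a
closed walk of odd length. The shared timestamps
$\var{top},\var u_0,\var u_1,\var{first},\var{cur}$ start at $0$. The shared
control variable
$\var{walk}\in\{\mathit{none},\mathit{even},\mathit{odd}\}$ starts at
$\mathit{none}$. Threads start idle, with local timestamps
$\var x=\var y=0$. The steps are as follows.
\begin{itemize}
\item An idle thread raises $\var{top}$, sets $\var x:=\var{top}$, and becomes
  a \emph{vertex} of color $0$ or $1$.
\item A vertex of color $c$ sets $\var u_c:=\var x$.
\item If $\var u_0,\var u_1\ne0$, an idle thread becomes an \emph{edge}. It
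  sets $(\var x,\var y)$ to $(\var u_0,\var u_1)$ or to $(\var u_1,\var u_0)$,
  and resets $\var u_0$ and $\var u_1$ to $0$.
\item An edge sets
  $(\var{first},\var{cur},\var{walk}):=(\var x,\var y,\mathit{odd})$.
\item If $\var{walk}\ne\mathit{none}$, an edge with $\var x=\var{cur}$ sets
  $\var{cur}:=\var y$ and flips the parity in $\var{walk}$.
\item If $\var{walk}=\mathit{odd}$ and $\var{cur}=\var{first}$, an edge enters
  the error location.
\end{itemize}

\paragraph{It is provable}
Let $C(z)$ be the set of colors of the vertices with $\var x=z$. Let $A(v,t)$
say that $t$ is not at the error location and that
\begin{enumerate}
\item all vertices have $\var x\le\var{top}$;
\item $\var u_c=0$ or $C(\var u_c)=\{c\}$, for $c=0,1$;
\item if $t$ is an edge, then $C(\var x_t)$ and $C(\var y_t)$ are different
  singletons;
\item if $\var{walk}\ne\mathit{none}$, then $C(\var{first})$ and $C(\var{cur})$
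  are singletons, which differ exactly if $\var{walk}=\mathit{odd}$.
\end{enumerate}
Each statement $c\in C(z)$ has one thread quantifier, so this is an assertion.
By clause 1, creating a vertex changes no nonempty set $C(z)$. To maintain
clause 2 we add to $A$ that $C(\var x_t)=\{c\}$ if $t$ is a vertex of color
$c$. This holds when $t$ is created, again by clause 1, and is then preserved.
A new edge obtains clause 3 from clause 2. An edge that starts or extends the
walk obtains clause 4 from its own clauses 3 and 4. Clause 4 disables the error
step. So Lemma~\ref{lem:rule} applies.

\paragraph{It has no universal invariant}
Suppose $\varphi$ is one, of width $k$. Take an odd $n>\max(k,2)$. Let $w$
consist of $n$ edges $(1,2),(2,3),\dots,(n,1)$, with $\var{top}=n$ and the
other shared variables at their initial values. Any $k$ of these edges form a
bipartite graph on $\{1,\dots,n\}$. So some execution creates the vertices
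$1,\dots,n$ with a proper coloring, creates these $k$ edges, and ends with the
same shared values as $w$. Hence these edges satisfy $\varphi$, in any order.
Thus $w$ satisfies the invariant. But from $w$, a walk around the cycle leads
to the error location, a contradiction.\qed

\section{Proofs of Theorem~\ref{thm:undec} and Corollary~\ref{cor:lost}}

Take a two-counter machine with increments, blocking decrements and zero tests.
As before, assume that an instruction is determined by its source and target
control states, and that these differ. The program has a shared control
variable $\var q$, shared timestamps $\var h_1,\var h_2$ and local timestamps
$\var x,\var y$. All timestamps start at $0$, and all threads start idle. An
instruction tests and updates $\var q$ and acts as follows.
\begin{itemize}
\item Increment $i$: an idle thread sets $\var x:=\var h_i$, raises $\var h_i$,
  sets $\var y$ to the new value, and moves to location $i$.
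\item Decrement $i$: a thread at location $i$ with $\var y=\var h_i$ sets
  $\var h_i:=\var x$ and terminates.
\item Zero test of $i$: an idle thread checks that $\var h_i=0$.
\end{itemize}
An idle thread may enter the error location if $\var q$ is the halting state.

In a concrete execution, the intervals $(\var x,\var y]$ of the threads at
location $i$ are nonempty and partition $(0,\var h_i]$. So a decrement is
enabled exactly if there is such a thread, and a zero test exactly if there is
none. If the machine halts, the program is therefore unsafe.

Let $\preds$ consist of the predicates $\var q=q$ and one predicate
$G(s,l,l_P)$. For $i=1,2$, predicate $G$ requires
$\var x<\var y\le\var h_i$ of each of the two threads that is at location $i$,
and disjoint intervals if both are.

We claim that along any path of the template, all threads have the bit for $G$.
This holds initially. Consider a witness in which the active thread and the
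passive thread have this bit. By the bit of the active thread, \emph{all}
threads of the witness at location $i$ satisfy $\var x<\var y\le\var h_i$. An
increment preserves these bounds and creates an interval that lies above all
others at location $i$. In a decrement, the other intervals at location $i$ are
disjoint from that of the active thread, which ends at $\var h_i$. So they end
at or below the new value of $\var h_i$. No other interval changes, and both
threads keep the bit.

It follows that a zero test of $i$ on such a path has no witness whose passive
thread is at location $i$. In the template it is thus possible only if no
thread is there. All threads agree on $\var q$, and the numbers of threads at
locations $1$ and $2$ evolve as the counters do in a run of the machine. If the
machine does not halt, the template has no error path. This proves
Theorem~\ref{thm:undec}.

If Corollary~\ref{cor:lost} were false, this program would be provable in the
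closure whenever the machine does not halt. It is not provable when the machine
halts, since it is then unsafe. Theorem~\ref{thm:decide} would decide the
halting problem.\qed

\end{document}
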